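# High-Confidence Hypothesis Testing with Finite Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with unlimited memory can tell two distributions apart with error $\delta$ from order $\log(1/\delta)$ samples. It has been known since the 1970s that three memory states and a clock are enough to make the error vanish, but not how many samples this takes. We answer the question for every number of states $m\ge3$. When the likelihood ratio is bounded, the optimal number of samples is

$$\log^2(1/\delta)\,\bigl(\log^{(m-3)}(1/\delta)\bigr)^{\gamma+o(1)},$$

where $\log^{(j)}$ is the $j$-fold iterated logarithm and $\gamma$ is read from the ROC curve of a single sample. Thus each additional state buys exactly one more iteration of the logarithm. We also show that every $m$-state learner needs order $\log^2(1/\delta)/m$ samples, and that this is tight when $m$ lies between a constant multiple of $\log\log(1/\delta)$ and $\log(1/\delta)$. The same results give the optimal error decay for tandem detection networks with finite message alphabets. The lower bounds track the area under the learner's cost curve, drawn on logarithmic axes.

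**Keywords:** learning with finite memory, hypothesis testing, sample complexity, decentralized detection, ROC analysis, branching programs

## 1 Introduction

The usual way to decide between two hypotheses is to add up log-likelihood ratios and compare the total with a threshold. The error then falls exponentially with the number of samples, but the range of the total keeps growing. A learner confined to a few states has to throw evidence away, and we would like to know how many extra samples this costs.

Hellman and Cover (1970) showed that when the likelihood ratio is bounded, a finite memory with a fixed update rule has a positive error floor. The floor disappears if the rule may depend on time. Cover (1969) made the error vanish with four states, and Koplowitz (1975) showed that three are necessary and sufficient. Cover, Freedman and Hellman (1976) described the form of the best rules for a given sample size. These results leave the best rate of convergence undetermined.

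The same model is studied as a *tandem network*, in which each agent sees one sample and passes one of $m$ messages to the next. For one-bit messages and finite Kullback–Leibler divergences, Tay, Tsitsiklis and Win (2008) proved that the error with $n$ agents is $\Omega(\exp(-cn^d))$ for every $d>1/2$. Kanoria and Montanari (2011) remark on the slow progress on line networks. To our knowledge, the optimal rate has not been determined for any $m\ge3$.

We determine it for every $m\ge3$, under bounded likelihood ratios and up to a vanishing term in the exponent $\gamma$ (Theorem 12). The lower bounds cover all randomized, time-dependent rules.

We begin with an example and the definitions. Section 2 introduces a measure of progress and shows that it is limited by the number of states whose likelihood ratios are close together. Section 3 turns this into lower bounds by induction on the number of states. Section 4 builds learners that match them.

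### 1.1 An example

A coin lands heads with probability either $3/4$ or $1/4$. We see $n$ tosses in order and must say which. Table 1 gives the smallest achievable error. The first row is classical, and the others follow from Theorem 12.

**Table 1.** Optimal error for the two coins. Exponents are rounded and hold up to $o(1)$.

| States | Error after $n$ tosses |
|---|---|
| 2 | bounded away from zero |
| 3 | $n^{-3.82}$ |
| 4 | $\exp(-n^{0.442})$ |
| 5 | $\exp(-\sqrt n/(\log n)^{0.131})$ |
| 6 | $\exp(-\sqrt n/(\log\log n)^{0.131})$ |

The table continues in this way. No fixed number of states reaches $\exp(-c\sqrt n)$.

### 1.2 Basic terminology

Samples $Z_1,Z_2,\dots$ are drawn independently from one of two known distributions $P\ne Q$. Except in Theorems 2 and 13, we assume $|\log(dP/dQ)|\le B$. A procedure gives the verdict $\mathsf P$ or $\mathsf Q$, and its errors are

$$\alpha=P(\text{verdict }\mathsf Q),\qquad \beta=Q(\text{verdict }\mathsf P).$$

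**Definition 1.** An **$m$-state machine** starts in a fixed state. At step $t=1,\dots,n$ it chooses one of $m$ states, using only $t$, its previous state, $Z_t$ and fresh randomness. Its last state determines its verdict. Let $n_m(\delta)$ be the least $n$ for which some such machine has $\alpha+\beta\le\delta$.

Our induction needs procedures that can stop early.

**Definition 2.** A **test of width $k$ and horizon $s$** operates in the same way with $k$ *live* states, except that at any step it may stop and give a verdict instead of moving to a live state. It must stop by step $s$.

We regard an $m$-state machine as a test of width $m$ that stays live through time $n$ and then reports its verdict.

A randomized classifier for one sample is a function $\phi$ with values in $[0,1]$. Its point in ROC space is the pair of expectations $(Q\phi,P\phi)$. Let $\kappa$ be the least number such that

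$$Q\phi\ge(P\phi)^\kappa\quad\text{and}\quad P\phi\ge(Q\phi)^\kappa\qquad\text{for all }\phi, \tag{1}$$

and put

$$\gamma=\frac1{\kappa-1},\qquad b=\frac{e^{-B}}{2\kappa}.$$

We have $\kappa>1$ because $P\ne Q$. To see that $\kappa$ is finite, use $Q\phi\ge e^{-B}P\phi$ when $P\phi\le1-e^{-B}/2$. Otherwise $1-Q\phi\le e^B(1-P\phi)\le1/2$, which gives $\log(1/Q\phi)\le2e^B\log(1/P\phi)$. The second inequality is symmetric. Since $u^\kappa$ is convex, it suffices to check (1) at the extreme points of the ROC convex hull. In the example, $\kappa=\log4/\log(4/3)$.

Logarithms are natural, $\log_+=\max(\log,0)$, and $\log^{(0)}x=x$. We write $L=\log(1/\delta)$. The positive constants $c$ and $C$ may change from line to line. They may depend on $P$, $Q$ and, except in Theorem 13, the number of states.

## 2 Measuring the progress of a test

### 2.1 Cost curves and gain

Fix a test. Let $p_t(j)$ and $q_t(j)$ be the probabilities, under $P$ and $Q$, that it is live in state $j$ at time $t$. These vanish together, and we ignore states for which they do. Let $p_t$ and $q_t$ be their sums over $j$. The **position** of state $j$ is $\log(p_t(j)/q_t(j))$.

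Suppose that a wrong verdict $\mathsf Q$ costs 1 and a wrong verdict $\mathsf P$ costs $e^\ell$. If the live states had to decide at time $t$, their least total cost would be

$$R_t(\ell)=\sum_j\min\{p_t(j),\,e^\ell q_t(j)\}.$$

It is attained by saying $\mathsf P$ in the states with position at least $\ell$. As $\ell$ varies, these rules run through the vertices of an ROC convex hull (Provost & Fawcett, 2001). With $m$ states there are at most $m+1$ of them. The function $R_t$ is the hull's cost curve (Drummond & Holte, 2000) in different coordinates. We ultimately care only about $\ell=0$, but we measure progress at all costs together.

For $t\le t'$, let

$$R_{t,t'}(\ell)=P(\text{verdict }\mathsf Q\text{ during }(t,t'])+e^\ell\,Q(\text{verdict }\mathsf P\text{ during }(t,t'])+R_{t'}(\ell).$$

**Definition 3.** The **gain** from $t$ to $t'$ is $G_{t,t'}(\ell)=\log_+\bigl(R_t(\ell)/R_{t,t'}(\ell)\bigr)$, or zero if nothing is live at time $t$. The **area** of a test with horizon $s$ is

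$$\int G_{0,s}(\ell)\,d\ell=\int\log_+\frac{\min\{1,e^\ell\}}{\alpha+e^\ell\beta}\,d\ell .$$

Let $A_k(s)$ be the supremum of the area over tests of width $k$ and horizon $s$.

The area is a smoothed form of the product $\log(1/\alpha)\log(1/\beta)$, which Kanoria and Montanari (2011) used to analyze one-bit messages on trees.

**Lemma 1.**

*(a) If $t\le t'\le t''$, then $G_{t,t''}\le G_{t,t'}+G_{t',t''}$.*

*(b) A test with horizon $s$ has $p\alpha+q\beta\ge\min\{p,q\}$ whenever $p,q>0$ and $|\log(p/q)|\ge Bs$.*

*(c) $G_{t,t'}(\ell)=0$ unless $\ell$ is within $B(t'-t)$ of a position at time $t$.*

**Proof:** (a) Let $K\ge0$ be the cost of the verdicts given during $(t,t']$. Then

$$R_{t,t''}=K+R_{t',t''}\ge e^{-G_{t',t''}}(K+R_{t'})=e^{-G_{t',t''}}R_{t,t'}.$$

(b) The bound on the likelihood ratio gives $1-\alpha\le e^{Bs}\beta$. So if $q\ge e^{Bs}p$, then $q\beta\ge p(1-\alpha)$. The other case is symmetric.

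(c) Write $R_{t,t'}(\ell)=\sum_j\bigl(p_t(j)\alpha_j+e^\ell q_t(j)\beta_j\bigr)$, where $\alpha_j,\beta_j$ are the errors of continuing from state $j$ and giving the least-cost verdicts at time $t'$. Apply (b) to each term. $\Box$

### 2.2 The square-root barrier

In one step, each state can add only a constant amount of area. This already rules out exponential decay for every finite memory.

**Theorem 2.** *Assume only that both Kullback–Leibler divergences between $P$ and $Q$ are finite. There is a finite $\Phi=\Phi(P,Q)$ such that every $m$-state machine with $n$ samples has $\alpha+\beta\ge\exp(-\sqrt{\Phi mn})$.*

**Proof:** Put

$$h(\ell)=\log\frac{\min\{1,e^\ell\}}{\int\min\{dP,e^\ell dQ\}}\ \ge0,\qquad \Phi=\int h(\ell)\,d\ell .$$

Let $\omega=\int\min\{dP,dQ\}>0$ and $\Lambda=\log(dP/dQ)$. Then $e^{-h}\ge\omega$, so $h\le(1-e^{-h})/\omega$. Also, $1-e^{-h(\ell)}$ is at most $P(\Lambda>\ell)$ for $\ell\ge0$ and at most $Q(\Lambda<\ell)$ for $\ell<0$. These tails are integrable because the divergences are finite. Hence $\Phi<\infty$.

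Let $\ell_j$ be the positions at time $t-1$. A decision based on the state at time $t$ cannot beat the best decision based on the previous state and $Z_t$. Therefore

$$R_t(\ell)\ge\sum_j\min\{p_{t-1}(j),e^\ell q_{t-1}(j)\}\,e^{-h(\ell-\ell_j)} .$$

It follows that $G_{t-1,t}(\ell)\le\sum_jh(\ell-\ell_j)$. Lemma 1(a), which does not use the bound $B$, now gives $\int G_{0,n}\le\Phi mn$.

If $\alpha+\beta=e^{-L}<1$, then $R_n(\ell)\le\max\{1,e^\ell\}e^{-L}$. So $G_{0,n}(\ell)\ge L-|\ell|$, and $\int G_{0,n}\ge L^2$. $\Box$

Wang (2025) uses a related counting potential to obtain a square-root tradeoff for worst-case approximate counting by branching programs.

### 2.3 Discarding distant states

Theorem 2 allows every state to make progress at every step. To improve on it, we show that a state whose position is far from $\ell$ is hardly more useful at cost $e^\ell$ than a verdict already given.

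**Definition 4.** A number $D>0$ is an **$\varepsilon$-reach** for $(k,s)$ if every test of width $k$ and horizon $s$ satisfies

$$p\alpha+q\beta\ge(1-\varepsilon)\min\{p,q\}\qquad\text{whenever }|\log(p/q)|\ge D .$$

Here $0<\varepsilon<1$. For $s\ge2$, a **reach** is an $s^{-2}$-reach.

By Lemma 1(b), every $D\ge Bs$ is a reach.

Fix a test of any width, a number $\ell$, and times $t_0<t_1\le t_0+s$. At each time strictly between $t_0$ and $t_1$, suppose that some states with position at least $\ell+D$ are labeled *high*, some with position at most $\ell-D$ are labeled *low*, and at most $k$ live states are unlabeled.

For $t_0\le t<t_1$, define a new test $\tau_{t,j}$. It starts from state $j$ at time $t$ and follows the original test. It stops with verdict $\mathsf P$ on entering a high state and with verdict $\mathsf Q$ on entering a low state. If it is still live at time $t_1$, it says $\mathsf P$ exactly when its state's position, in the original test, is at least $\ell$. This test has width $k$ and horizon $s$. Put

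$$c_t(j)=p_t(j)\,\alpha(\tau_{t,j})+e^\ell q_t(j)\,\beta(\tau_{t,j}).$$

**Lemma 3.** *If $D$ is an $\varepsilon$-reach for $(k,s)$, then $R_{t_0,t_1}(\ell)\ge(1-\varepsilon)^s\sum_jc_{t_0}(j)$.*

**Proof:** For $t_0\le t<t_1$, let $K_t$ be the cost of the original test's verdicts during $(t_0,t]$, plus $\sum_jc_t(j)$. Then $K_{t_0}=\sum_jc_{t_0}(j)$ and $K_{t_1-1}=R_{t_0,t_1}(\ell)$.

Take $t_0<t<t_1$ and condition on the outcome of step $t$. This shows that $K_{t-1}$ equals the expression for $K_t$, with $c_t(j)$ replaced by $\min\{p_t(j),e^\ell q_t(j)\}$ at each labeled state. By Definition 4, $c_t(j)$ is at least $1-\varepsilon$ times that minimum. Thus $K_t\ge(1-\varepsilon)K_{t-1}$. $\Box$

To integrate this bound over $\ell$, we use one labeling for a whole range of costs.

**Definition 5.** Given $D$, the **cells** are the intervals $[iD,(i+1)D)$ for integers $i$. A state is **near** a cell if its position is at distance less than $D$ from the cell. A cell is **$k$-sparse on $(t_0,t_1)$** if at most $k$ live states are near it at each time strictly between $t_0$ and $t_1$.

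**Lemma 4.** *Let $D$ be a reach for $(k,s)$, and put $A=1+A_k(s)$. For a test of width $m$, let $U$ be a union of cells that are $k$-sparse on $(t_0,t_1)$. Then*

$$\int_UG_{t_0,t_1}\le C_m\Bigl(1+\frac{t_1-t_0}{s}\Bigr)A,\qquad C_m=3m(m+1)+6mB .$$

**Proof:** By Lemma 1(a), it suffices to prove the bound $C_mA$ when $0<t_1-t_0\le s$. For $\ell$ in a sparse cell, label every state that is not near the cell high or low, according to its side. Since $(1-s^{-2})^s\ge1-1/s\ge e^{-2/s}$, Lemma 3 gives

$$G_{t_0,t_1}(\ell)\le\frac2s+\max_jg_j(\ell),\qquad g_j(\ell)=\log_+\frac{\min\{p_{t_0}(j),e^\ell q_{t_0}(j)\}}{c_{t_0}(j)} .$$

If $j$ is not near the cell at time $t_0$, then $g_j(\ell)\le1/s$ by Definition 4.

Each $j$ is near at most three cells. Within one cell, $\tau_{t_0,j}$ depends on $\ell$ only through its final verdicts, so it has at most $m+1$ versions. For each version, the integral of $g_j$ is at most the area of that version, by a translation of $\ell$. The near states therefore contribute at most $3m(m+1)A_k(s)$.

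What remains is at most $3/s$. By Lemma 1(c), it need only be integrated over a set of measure at most $2mBs$. $\Box$

## 3 Bounding narrow tests

Once a machine is accurate, one of its states has a very high position and another has a very low one. By Lemma 4, further progress near $\ell=0$ is then governed by tests of width $m-2$. We treat widths one and two directly, and larger widths by induction.

### 3.1 One live state

**Lemma 5.** *Every test of width one has $\alpha+\beta\ge b$. If $be^D>1$, then $D$ is a $(be^D)^{-\gamma}$-reach for $(1,s)$, for every $s$.*

**Proof:** The probability of staying live is a product of one-sample probabilities, so (1) gives $q_t\ge p_t^\kappa$. Let $a_t$ be the $P$-probability of verdict $\mathsf P$ at step $t$, and let $u_t=\sum_{t'\ge t}a_{t'}\le p_{t-1}$. When $a_t>0$, the $Q$-probability of the same event is at least

$$q_{t-1}\,e^{-B}\frac{a_t}{p_{t-1}}\ \ge\ e^{-B}u_t^{\kappa-1}a_t\ \ge\ b\,(u_t^\kappa-u_{t+1}^\kappa).$$

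Summing gives $\beta\ge bu^\kappa$, where $u=1-\alpha$. The function $1-u+bu^\kappa$ decreases on $[0,1]$, so $\alpha+\beta\ge b$.

Now let $q\ge e^Dp$. If $u\ge(be^D)^{-\gamma}$, then $q\beta\ge pu$, and so $p\alpha+q\beta\ge p$. Otherwise $p\alpha\ge(1-(be^D)^{-\gamma})p$. The case $p\ge e^Dq$ is symmetric. $\Box$

### 3.2 Two live states

Call an event a *step-$t$ event* if it requires the test to be live at time $t-1$, and is determined by the state at that time, by $Z_t$ and by the randomness of step $t$.

**Lemma 6.** *In a test of width two, every step-$t$ event $F$ and every live state $j$ satisfy*

$$Q(F)\ge b\,q_{t-1}P(F)^\kappa,\qquad q_t(j)\ge b\,q_t\,p_t(j)^\kappa .$$

*The same holds with $P$ and $Q$ exchanged.*

**Proof:** (by induction) The second inequality is trivial at time zero. At a later time it follows from the first, since $q_{t-1}\ge q_t$. So assume the second inequality at time $t-1$, and number the states so that $q_{t-1}(2)\ge q_{t-1}/2$.

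Let $\phi_j(z)$ be the probability of $F$ given state $j$ and sample $z$. Put $u_j=p_{t-1}(j)P\phi_j$, so that $u_1+u_2=P(F)\le1$. Use (1) for state 1 and the likelihood ratio bound for state 2:

$$Q(F)\ge b\,q_{t-1}u_1^\kappa+\tfrac12q_{t-1}e^{-B}u_2=b\,q_{t-1}(u_1^\kappa+\kappa u_2)\ge b\,q_{t-1}(u_1+u_2)^\kappa .\qquad\Box$$

For a two-state machine this gives $\beta\ge b(1-\alpha)^\kappa$, which recovers the first row of Table 1. A test that may stop can do better, because stopping reduces $q_t$. The next lemma limits how quickly it can do so.

**Lemma 7.** *Let $a=1-1/\kappa$. For $s\ge2$, the number $Cs^a\log^2s$ is a reach for $(2,s)$, and $A_2(s)\le Cs^a\log^3s$.*

**Proof:** *Short stretches.* Put $r=\lceil s^{1/\kappa}\rceil$ and $\eta=b\,2^{-\kappa-1}r^{1-\kappa}$. Suppose that a test of width two stops within $r'\le r$ steps with $P$-probability at most $\eta$. Let $F_t$ be the event that it stops at step $t$. Since $p_{t-1}\ge1/2$ for $t\le r'$, Lemma 6 and Hölder's inequality give

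$$\sum_{t\le r'}Q(F_t)\le\sum_{t\le r'}\bigl(2P(F_t)/b\bigr)^{1/\kappa}\le r^{a}(2\eta/b)^{1/\kappa}=\tfrac12 . \tag{2}$$

*Reach.* Take a test of width two and horizon $s$ with $1-\alpha\ge s^{-2}$. At some step $t^*+1$ it gives verdict $\mathsf P$ with $P$-probability at least $s^{-3}$. Then $p_t\ge s^{-3}$ for all $t\le t^*$, and Lemma 6 gives $\beta\ge bs^{-3\kappa}q_{t^*}$.

Divide $[0,t^*]$ into phases. For a phase starting at $t$, let $t'$ be the largest time not exceeding $\min\{t+r,t^*\}$ with $p_{t'}\ge(1-\eta/2)p_t$. The phase ends at $\min\{t'+1,t^*\}$.

Choose a state $j$ with $p_t(j)\ge p_t/2$. Started from $j$, the test stops by time $t'$ with $P$-probability at most $\eta$. By (2) and Lemma 6,

$$q_{t'}\ge\tfrac12q_t(j)\ge\tfrac b2(2s^3)^{-\kappa}q_t .$$

If $t'<t^*$, Lemma 6 applied to the event of staying live gives $q_{t'+1}\ge bs^{-3\kappa}q_{t'}$. So each phase retains at least a fraction $s^{-C}$ of the live $Q$-probability.

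Every phase but the last either takes more than $r$ steps or multiplies the live $P$-probability by less than $1-\eta/2$. The number of phases is therefore at most

$$1+s/r+6\eta^{-1}\log s\le Cs^a\log s .$$

Hence $\beta\ge e^{-D}$, where $D=Cs^a\log^2s$.

For an arbitrary test of width two and $q\ge e^Dp$, we conclude that either $p\alpha\ge(1-s^{-2})p$ or $q\beta\ge p$. By symmetry, $D$ is a reach.

*Area.* Let $t$ be the first time at which $\min\{p_t,q_t\}\le1/2$. By symmetry, assume $p_t\le1/2$. If $\alpha<1/4$, then at some step up to $t$ the verdict $\mathsf P$ has $P$-probability at least $1/(4s)$. Lemma 6 then gives $\beta\ge(b/2)(4s)^{-\kappa}$. In all cases $\alpha+\beta\ge s^{-C}$.

The integrand that defines the area is thus at most $C\log s$ everywhere. It is at most $2s^{-2}$ for $|\ell|\ge D$, and zero for $|\ell|\ge Bs$. Integrating gives the bound. $\Box$

### 3.3 Adding a live state

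A test of width $k+1$ can outrun tests of width $k$ only where all of its states are close together. To exploit this repeatedly, it must keep stopping with substantial probability. If these verdicts are very reliable, the test must also make progress in sparse cells, which takes time. If they are not, their errors accumulate and soon dominate the cost.

**Lemma 8.** *Let $D$ be a reach for $(k,s)$, and put $A=1+A_k(s)$. If $D\ge\log s$ and $D^2\ge4C_{k+1}A$, then for every $T$,*

$$A_{k+1}(T)\le C\bigl(D^3e^{6D}+TA/s\bigr).$$

**Proof:** Fix a test of width $k+1$ and horizon $T$. Let $\alpha_t$ and $\beta_t$ be the probabilities of its two kinds of wrong verdict up to time $t$. Call a time *crowded* if $k+1$ live states are near a single cell.

*Stages.* We divide time into stages, the first starting at time zero. Suppose that a stage is due to start at time $t$. If

$$\alpha_t\ge e^Dp_t\quad\text{or}\quad\beta_t\ge e^Dq_t, \tag{3}$$

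we form no more stages. This happens at time $T$ at the latest, since $p_T=0$. Otherwise, let $t'>t$ be the first time with $p_{t'}\le e^{-D}p_t$ or $q_{t'}\le e^{-D}q_t$. The stage ends, and the next is due, at the first crowded time $t''\ge t'$, or at $t''=T$ if there is none.

When (3) holds, $R_t(\ell)\le e^{-D}(\alpha_t+e^\ell\beta_t)$. Hence $R_{0,t}\le(1+e^{-D})R_{0,T}$, and $G_{0,T}\le G_{0,t}+1/s$. By Lemma 1, the area of the test is at most $2BT/s$ plus the sum of the integrated gains of the stages.

*The gain of one stage.* Put $x=\log(p_t/q_t)$. Call a cell *central* if its distance from $x$ is less than $2D$. There are at most five central cells, and they lie within $(x-3D,x+3D)$.

For $t<u<t'$, the number $\log(p_u/q_u)$ is within $D$ of $x$. It also lies between the smallest and largest positions at time $u$. So a cell that has $k+1$ states near it at time $u$ must be central. All other cells are $k$-sparse on $(t,t')$.

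For a central cell $I$, let $u$ be the last time in $(t,t')$ at which $k+1$ states are near $I$, or let $u=t$ if there is none. Then $I$ is $k$-sparse on $(u,t')$. If $u>t$ and $\ell\in I$, every position at time $u$ is within $2D$ of $\ell$, so

$$R_{t,u}(\ell)\ge e^{-2D}p_u\ge e^{-3D}p_t\ge e^{-3D}R_t(\ell).$$

Thus $\int_IG_{t,u}\le3D^2$. Finally, every cell is $k$-sparse on $(t',t'')$. Seven applications of Lemma 4 give

$$\int G_{t,t''}\le15D^2+7C_{k+1}\Bigl(1+\frac{t''-t}s\Bigr)A\le17D^2+7C_{k+1}\frac{t''-t}sA . \tag{4}$$

It remains to bound the sum of the $D^2$ terms. Call the stage *leaky* if

$$\alpha_{t'}-\alpha_t\ge e^{-5D}p_t\quad\text{or}\quad\beta_{t'}-\beta_t\ge e^{-5D}q_t .$$

*A stage that is not leaky is long.* The starting time $t$ is crowded or zero, so all positions at time $t$ are within $3D$ of $x$. Suppose that $q_{t'}\le e^{-D}q_t$, and take $\ell\in[x-4D,x-3D]$. Then $R_t(\ell)=e^\ell q_t$ and $p_t\le e^{4D}e^\ell q_t$. Consequently

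$$R_{t,t'}(\ell)\le e^{-5D}p_t+e^{-5D}e^\ell q_t+e^{-D}e^\ell q_t\le3e^{-D}R_t(\ell).$$

If instead $p_{t'}\le e^{-D}p_t$, the same conclusion holds on $[x+3D,x+4D]$, where $R_t(\ell)=p_t$.

In either case $G_{t,t'}\ge D-\log3\ge D/2$ on an interval of length $D$ that meets no central cell. Lemma 4 gives $D^2/2\le C_{k+1}(1+(t'-t)/s)A$. Since $C_{k+1}A\le D^2/4$, we obtain

$$D^2\le4C_{k+1}(t'-t)A/s .$$

The $D^2$ terms of these stages therefore sum to at most $CTA/s$.

*Few stages are leaky.* Consider the stages that satisfy the first leak inequality, and let $p^*$ be the live $P$-probability at the start of the earliest one. At the start $t$ of any later one, the failure of (3) gives

$$e^{-5D}p^*\le\alpha_t<e^Dp_t\le e^Dp^* .$$

Such a stage also has $\alpha_{t'}\ge(1+e^{-6D})\alpha_t$. So there are at most $2+12De^{6D}$ of these stages. The second leak inequality is symmetric. Summing (4) over all stages completes the proof. $\Box$

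The term $e^{6D}$ lets us take $D$ of order $\log T$. This is where each iteration of the logarithm enters.

**Corollary 9.** *Fix $k\ge2$. For every large $D$ there is a horizon $s$, with $2\le s\le e^D$, such that $D$ is a reach for $(k,s)$ and $A=1+A_k(s)$ satisfies*

$$A=O(D),\qquad A/s\le(\log^{(k-2)}D)^{-\gamma+o(1)} .$$

**Proof:** (by induction) For $k=2$, note that $1/a=1+\gamma$, and take $s=\lfloor(D/\log^3D)^{1+\gamma}\rfloor$. The claims follow from Lemma 7.

Assume the statement for $k$. For large $T$, apply it with $D'=(\log T)/12$. The hypotheses of Lemma 8 then hold, and

$$1+A_{k+1}(T)\le C\sqrt T\log^3T+CT(\log^{(k-2)}D')^{-\gamma+o(1)}\le T(\log^{(k-1)}T)^{-\gamma+o(1)} .$$

Given $D$, take $s=T=\lfloor D/B\rfloor$. Then $D$ is a reach for $(k+1,s)$ by Lemma 1(b), and both estimates follow. $\Box$

### 3.4 From tests to machines

**Theorem 10.** *For each fixed $m\ge3$, as $\delta\to0$,*

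$$n_m(\delta)\ge\log^2(1/\delta)\,\bigl(\log^{(m-3)}(1/\delta)\bigr)^{\gamma-o(1)} .$$

**Proof:** Take a machine with $n$ samples and $\alpha+\beta\le\delta$. Then $R_0(0)=1$ and $R_n(0)\le\delta$. For a number $\rho\in(\delta,1/m)$, let $t_0<n$ be the last time with $R_{t_0}(0)\ge\rho$.

At any later time, some state has $p_t(j)\ge1/m$, and it must have $q_t(j)<\rho$. Its position exceeds $\log(1/(m\rho))$. Likewise, another state has position below $-\log(1/(m\rho))$.

Suppose that $m=3$. Take $\rho=2\delta/b$, $D=\log(1/(3\rho))$ and $\varepsilon=(be^D)^{-\gamma}=C\delta^\gamma$. Label the two states just found high and low. Lemmas 3 and 5, with $\ell=0$, $k=1$ and $s=n$, give

$$\delta\ge R_n(0)\ge(1-\varepsilon)^n\,b\,R_{t_0}(0)\ge2\delta(1-n\varepsilon).$$

Thus $n\ge c\,\delta^{-\gamma}$. The factor $\log^2(1/\delta)$ is absorbed by the $o(1)$.

Suppose that $m\ge4$. Take $\rho=e^{-L/2}$ and $D=L/8$. For large $L$, the cell $[0,D)$ is $(m-2)$-sparse on $(t_0,n)$. On this cell $R_{t_0}(\ell)\ge e^{-L/2}$ and $R_n(\ell)\le e^{\ell-L}$, so the gain is at least $3L/8$. With $s$ and $A$ from Corollary 9 for $k=m-2$, Lemma 4 gives

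$$\tfrac3{64}L^2\le C_mA+C_m\,nA/s .$$

Since $A=O(L)$, we get $n\ge cL^2s/A\ge L^2(\log^{(m-4)}L)^{\gamma-o(1)}$. $\Box$

## 4 Building optimal machines

The matching machines are made from familiar parts. Waiting for a long run of favorable samples is Cover's (1969) device. Alternating conjunctions and disjunctions to reduce error goes back to Moore and Shannon (1956). Such formulas are evaluated with few states in work on the coin problem (Brody & Verbin, 2010; Steinberger, 2013). Our task is to choose the parameters and to avoid wasting a state.

Call a test *one-sided* if only one of the two verdicts can be given before its last step. A one-sided test of width $k$ can be run on a machine with $k+1$ states, the extra state recording an early verdict.

**Lemma 11.** *Given a test of width $k$, horizon $s$ and errors $(\alpha,\beta)$, and an integer $r\ge1$, there is a one-sided test of width $k+1$ and horizon $rs$ with errors at most $(r\alpha,\beta^r)$. There is also one with errors at most $(\alpha^r,r\beta)$.*

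**Proof:** (by construction) Run $r$ copies on consecutive blocks of $s$ samples. Stop with verdict $\mathsf Q$ as soon as a copy says $\mathsf Q$. When a copy says $\mathsf P$ early, wait in the extra live state until its block ends. If all copies say $\mathsf P$, give that verdict at the last step. For the second test, exchange the verdicts. $\Box$

### 4.1 Fixed memory

**Theorem 12.** *For each fixed $m\ge3$, as $\delta\to0$,*

$$n_m(\delta)=\log^2(1/\delta)\,\bigl(\log^{(m-3)}(1/\delta)\bigr)^{\gamma+o(1)} .$$

**Proof:** (by construction) Theorem 10 gives the lower bound. For the upper bound, fix any $\bar\gamma>\gamma$, and let the constants depend on it. After exchanging $P$ and $Q$ if necessary, there is a $\phi$ with $P\phi=u\in(0,1)$ and $Q\phi=u^{1+1/\gamma'}$ for some $\gamma'\in(0,\bar\gamma)$.

Consider the test that lets each sample $Z$ pass with probability $\phi(Z)$. It says $\mathsf Q$ at the first failure and $\mathsf P$ after $w$ passes. It has width one and errors $(1-u^w,\ u^{w(1+1/\gamma')})$.

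Given $x,y\ge1$, take the least $w$ with $u^{-w}\ge(2xe^y)^{\gamma'}$, and let $r=\lceil xu^{-w}\rceil$. Lemma 11 gives a one-sided test of width two with

$$\alpha\le e^{-x},\qquad\beta\le2xu^{w/\gamma'}\le e^{-y},\qquad\text{horizon }rw\le Cx(xe^y)^{\bar\gamma}. \tag{5}$$

Taking $x=y=\log(2/\delta)$ and letting $\bar\gamma$ decrease to $\gamma$ proves the case $m=3$.

For larger $m$, we prove the following statement by induction on $k\ge2$.

> $(S_k)$ For every large $x$ there are a $y\in[1,x]$ and a one-sided test of width $k$ whose errors, in some order, are at most $e^{-x}$ and $e^{-y}$, and whose horizon is at most $Cxy(\log^{(k-2)}x)^{\bar\gamma}$.

Statement $(S_2)$ is (5) with $y=1$. Assume $(S_k)$, let $x$ be large, and let $\log(2x)\le z\le x$. Take the test that $(S_k)$ provides for the parameter $2z$. Its errors are at most $e^{-2z}$ and $e^{-y}$, with $1\le y\le2z$.

Apply Lemma 11 with $r=\lceil x/y\rceil$, raising the second error to the power $r$. We have $r\le2x\le e^z$ and $r\le3x/y$. The result is a one-sided test of width $k+1$, with errors at most $e^{-z}$ and $e^{-x}$, and with horizon at most

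$$Cxz\,\bigl(\log^{(k-2)}(2z)\bigr)^{\bar\gamma}.$$

The choice $z=\log(2x)$ gives $(S_{k+1})$. The choice $z=x=\log(2/\delta)$ gives a machine with $k+2$ states, total error at most $\delta$, and at most $CL^2(\log^{(k-2)}L)^{\bar\gamma}$ samples. Put $k=m-2$ and let $\bar\gamma$ decrease to $\gamma$. $\Box$

Inverting the theorem, the least error with $n$ samples is

$$
\begin{cases}
n^{-(\kappa-1)+o(1)}&\text{if }m=3,\\[2pt]
\exp\bigl(-n^{1/(2+\gamma)+o(1)}\bigr)&\text{if }m=4,\\[2pt]
\exp\bigl(-\sqrt n\,/\,(\log^{(m-4)}n)^{\gamma/2+o(1)}\bigr)&\text{if }m\ge5 .
\end{cases}
$$

### 4.2 Growing memory

When the memory may grow slowly with the required confidence, the iterated logarithm disappears and Theorem 2 is sharp.

**Theorem 13.** *Assume only that $P\neq Q$ and that both Kullback–Leibler divergences are finite. For small $\delta$ and all $m\ge C\log\log(1/\delta)$,*

$$n_m(\delta)=\Theta\Bigl(\log(1/\delta)+\frac{\log^2(1/\delta)}m\Bigr),$$

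*with constants that depend only on $P$ and $Q$.*

**Proof:** Theorem 2 gives $n\ge L^2/(\Phi m)$. Any procedure with $n$ samples has $\alpha+\beta\ge\omega^n$, where $\omega=\int\min\{dP,dQ\}$, so also $n\ge cL$.

For the upper bound, put $d=\min\{m-3,\lceil L\rceil\}$. Count how many of $d$ samples have $dP/dQ>1$, and compare the count with the midpoint of its two expectations. This test has width $d$. By Hoeffding's inequality, both of its errors are at most $e^{-\theta d}$, where $\theta=(1-\omega)^2/2$.

Let $r=\lceil4L/(\theta d)\rceil$. The assumption on $m$ ensures $r\le e^{\theta d/2}$. One application of Lemma 11 gives errors at most $(e^{-\theta d/2},e^{-\theta dr})$. A second, in the other direction, makes both errors at most $e^{-\theta dr/2}\le\delta^2$. The resulting machine has $d+3\le m$ states and uses $dr^2=O(L^2/d)=O(L+L^2/m)$ samples. $\Box$

## 5 Limitations and future work

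Theorem 12 identifies the exponent $\gamma$, but not the lower-order factors. Its constants depend on $m$. For memories that grow more slowly than $\log\log(1/\delta)$, we have not determined the sample size to within a constant factor.

The hierarchy depends on the likelihood ratio being bounded. If the ratio is unbounded in both directions, two states already make the error vanish (Cover, 1969), and the rate depends on the tails (Tay et al., 2008). Theorems 2 and 13 still apply when the divergences are finite.

We hold $P$ and $Q$ fixed and let the error tend to zero. Work on the coin problem (Brody & Verbin, 2010; Steinberger, 2013) holds the error fixed and brings the distributions together. A bound that is sharp in both limits would need to track how our constants depend on $P$ and $Q$.

Our machines know the sample size in advance, as is usual when optimizing a tandem network. The lower bounds also hold for learners that must be ready to answer at any time, but we have not shown that such learners attain them with the same number of states. We have also considered only two hypotheses. Berg, Ordentlich and Shayevitz (2024) survey other finite-memory inference problems.

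## 6 Conclusion

With $m\ge3$ memory states, testing between two distributions with bounded likelihood ratio takes $\log^2(1/\delta)\,(\log^{(m-3)}(1/\delta))^{\gamma+o(1)}$ samples. The first factor is the area that must be gained on the logarithmic cost curve. The second is the number of samples needed per unit of area when two states are occupied in holding the evidence already gathered. Three states give polynomial decay of the error, four give a stretched exponential that depends on the distributions, and five bring its exponent to $1/2$. Every further state helps, by exactly one logarithm.
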